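# UNIFORMLY EFFICIENT ESTIMATION IN MIXTURE MODELS WITH DIRECT OBSERVATIONS: A NECESSARY AND SUFFICIENT CONDITION

Claude

*Autonomous unpublished manuscript*

*SUMMARY.* A parameter $\theta$ is estimated from a sample from the mixture $\int f(\cdot,\theta,y)\,dG(y)$ and a sample of proportional size from the unknown $G$. Let $f$ be uniformly differentiable in quadratic mean in $\theta$, with information bounded away from zero. We prove that an estimate which is efficient uniformly in $G$, and locally uniformly in $\theta$, exists if and only if there is a uniformly $\sqrt n$-consistent estimate and the missing information satisfies a condition of Lindeberg type. The latent space needs no topology, $\theta$ may be a vector, and $f$ may vary with $n$. When $f$ does not vary, an equivalent condition is that $\theta$ and the information have uniformly consistent estimates.

*AMS subject classification.* 62G05, 62G20.

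*Key words and phrases.* Mixture models, uniform asymptotic normality, asymptotic efficiency, missing information.

## 1. Uniform efficiency with observations on $G$

Suppose a sample from a mixture comes with a second sample from its mixing distribution $G$. Hasminskii and Ibragimov (1983, §3) introduced this model and estimated its structural parameter efficiently. Bhanja and Ghosh (1992, Theorem 6.5), referred to below as BG, constructed an efficient estimate that is uniformly asymptotically normal. They take the latent space compact and impose smoothness conditions which make a certain integral operator compact. For exactly which $f$ is their conclusion true?

Later work on this model gives sufficient conditions for efficiency. Bickel and Ritov (1993) and van der Vaart (1994) estimate $G$ when $f$ is known, and Murphy and van der Vaart (2001) treat a case-control model with a structural parameter. Influence functions for much wider classes of models are described by Graham, Carone and Rotnitzky (2024) and by Argañaraz and Escanciano (2025). Uniformity in other models is studied by Bickel and Klaassen (1986), and Robins and Ritov (1997) show that it can fail. The closest converse known to us is the general theorem of Klaassen (1987). It reduces efficient estimation to estimation of the efficient influence function, but does not say when that function can be estimated.

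We answer the question under uniform differentiability and a lower bound on the information, assumptions (F1) and (F2) below. The answer, Theorem 1.10, is an explicit condition (L) on $f$, together with the existence of a preliminary estimate. For a fixed $f$ the latter reduces to uniform identifiability. No compactness or continuity in the latent variable is needed.

*Example* 1.1. As in Example 6.1 of BG, let $X=\theta+\xi+e$ with $\xi\sim G$ and $e\sim N(0,1)$ independent. Suppose $0<\theta<1$ and $\xi$ lies in a known set $S_2$ of integers. A uniformly $\sqrt n$-consistent estimate always exists. A uniformly efficient one exists if $S_2$ is the set of squares, but not if $S_2=\mathbb Z$. If $S_2=\{1,\dots,N_n\}$, it exists exactly when $N_n=o(n)$. Corollary 1.12 settles all cases.

*The model.* Let $\Theta\subset\mathbb R^d$ be open. Let $(S_1,\mathcal S_1,\mu)$ be a $\sigma$-finite measure space with $\mathcal S_1$ countably generated, and let $\mathcal G$ be the set of all probability measures on a measurable space $S_2$. For $t\in\Theta$, let $f_{t,y}(x)=f(x,t,y)$ be a $\mu$-density in $x$, measurable in $(x,y)$, and put $f_{t,G}=\int f_{t,y}\,dG(y)$.

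For fixed $p,q\ge1$ we observe independent variables
$$X_{ij}\sim f_{\theta,G},\qquad Y_{ik}\sim G\qquad(i\le n,\ j\le p,\ k\le q).$$
The *channel* $(S_1,S_2,\mu,f)$ may depend on $n$. If it does not, we call it *fixed*.

*Convention.* "Uniformly" means uniformly over $\Theta_0\times\mathcal G$ for each compact $\Theta_0\subset\Theta$. Constants $C$ and the moduli $\tau,\omega$ below may depend on $\Theta_0$, but not on $n$, $t\in\Theta_0$ or $G$. We put $c=p/q$, write $\hat G_n$ for the empirical law of $Y_{11},\dots,Y_{n1}$, and drop $t$ when it is held fixed.

Our first standing assumption is

(F1) There are measurable $\mathbb R^d$-valued functions $\ell_t(x,y)$ such that, for each compact $\Theta_0$, as $u\to0$,
$$\sup_{n,\ t\in\Theta_0,\ y}\ \big\|f_{t+u,y}^{1/2}-\big(1+\tfrac12u^\top\ell_t(\cdot,y)\big)f_{t,y}^{1/2}\big\|_{L_2(\mu)}=o(|u|).$$

Let $E_G$ denote expectation for a pair $(X,\xi)$ with $\xi\sim G$ and $X\sim f_{t,\xi}$ given $\xi$. Other expectations are written $\mathbb E$. As usual, (F1) gives $E_G[\ell\mid\xi]=0$. Put
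$$s=E_G[\ell\mid X],\qquad A\phi=E_G[\phi(\xi)\mid X],\qquad A^*\psi(y)=\int\psi f_{t,y}\,d\mu .$$
The operators $A$ and $A^*$ are adjoint contractions, and the formula for $A^*$ does not involve $G$. Define
$$\psi_G=(1+cAA^*)^{-1}s,\qquad \phi_G=-cA^*\psi_G .\tag{1.1}$$
Both have mean zero, and $\psi_G=s+A\phi_G$. They are the two components of the optimal kernel of BG. The normalized efficient score and the information are
$$Z_n(t,G)=n^{-1/2}\Big\{\sum_{i,j}\psi_G(X_{ij})+\sum_{i,k}\phi_G(Y_{ik})\Big\},$$
$$I(t,G)=pE_G\psi_G\psi_G^\top+qE_G\phi_G\phi_G^\top=pE_G\psi_G\ell^\top .$$

Our second standing assumption is

(F2) The least eigenvalue of $I(t,G)$ is bounded away from zero, uniformly and in $n$.

Since $p(1+c)^{-1}E_Gss^\top\le I\le pE_Gss^\top$, this is a uniform version of assumption (E0) of BG.

*Definition* 1.1. An estimate $T_n$ is *uniformly efficient* if $\sqrt n\,I(\theta,G)^{1/2}(T_n-\theta)$ converges in law to the standard normal distribution, uniformly.

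In the terminology of BG, such an estimate is UAN (III) with AV $1/I^{III}$. By (F2), its existence implies their assumption

(E1) Some estimate $U_n$ of $\theta$ is uniformly $\sqrt n$-consistent.

To state the new condition, put
$$R_G(x,y)=\ell(x,y)+\phi_G(y)-\psi_G(x),\qquad \Lambda_G(x,y)=f_{t,y}(x)/f_{t,G}(x).$$

(L) For every $\varepsilon>0$, $\ E_G\big[|R_G|^2;\ \Lambda_G>\varepsilon n\big]\to0$ uniformly.

Here $E_G[R_G\mid X]=0$, and $E_GR_GR_G^\top$ is the information lost in the least favourable direction by not seeing $\xi$. This is the missing information of Orchard and Woodbury (1972). The ratio $\Lambda_G$ is the posterior density of $\xi$ with respect to $G$. Informally, (L) says that little information is missing when $X$ points to a part of $S_2$ which the direct sample hardly visits.

We begin with the regularity that follows from (F1) alone.

**Lemma 1.1.** (a) *There is $\tau(M)$, tending to $0$ as $M\to\infty$, such that $E_G[|V|^2;|V|>M]\le\tau(M)$ and $E_G|V|^2\le C$ for $V=\ell,s,\psi_G,\phi_G,R_G$.*

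(b) *There is a nondecreasing $\omega(h)\ge h$ with $\omega(0+)=0$ such that, for all $y$ and small $u$,*
$$\|f_{t+u,y}-f_{t,y}-u^\top\ell_tf_{t,y}\|_1\le|u|\,\omega(|u|),\qquad \|\ell_{t+u}f_{t+u,y}-\ell_tf_{t,y}\|_1\le\omega(|u|).$$

*Proof.* (a) Where $u^\top\ell<-4$, the function inside the norm in (F1) is at least $|u^\top\ell|f^{1/2}/4$. Taking $u$ along both directions of each axis proves the claim for $\ell$.

Uniform square integrability is preserved by sums, conditional expectations and uniform $L_2$ limits. Since $0\le AA^*\le1$, the series
$$\psi_G=\frac1{1+c}\sum_{j\ge0}\Big(\frac c{1+c}\Big)^j(1-AA^*)^js\tag{1.2}$$
converges in $L_2$ uniformly. The remaining cases follow.

(b) Squaring the expansion in (F1) gives the first bound. It shows that each coordinate of $\ell_tf_{t,y}$ is a uniform $L_1$ limit of difference quotients. For a fixed step these quotients are equicontinuous in $t$, which gives the second bound. ∎

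For $u:S_1\to\mathbb R^d$ define
$$\|u\|_G^2=E_G|u(X)|^2+cE_G|A^*u(\xi)|^2,\qquad \Phi_G(u)=2E_G\ell^\top u-\|u\|_G^2,$$
and let $J(G)=p^{-1}\operatorname{tr}I(t,G)$. For $M\ge1$, let $\mathcal U_M$ be the set of measurable $u$ with $|u|\le M$. We record three observations.

(1) $\Phi_G(u)$ is linear in $G$. By (1.1), $E_G\ell^\top u=\langle\psi_G,u\rangle_G$, so
$$\Phi_G(u)=J(G)-\|u-\psi_G\|_G^2 .\tag{1.3}$$

(2) Truncating $\psi_G$ shows that $\sup_{\mathcal U_M}\Phi_G\ge J(G)-(1+c)\tau(M)$. Hence, if $|\Phi_{t,G}-\Phi_{t',G'}|\le\delta$ on $\mathcal U_M$, then for $u\in\mathcal U_M$,
$$\|u-\psi_{t,G}\|_{t,G}^2\le\|u-\psi_{t',G'}\|_{t',G'}^2+2\delta+(1+c)\tau(M).\tag{1.4}$$
If $G'=G$ and $t'$ is near $t$, Lemma 1.1(b) allows $\delta=CM^2\omega(|t-t'|)$.

(3) Apply (1) and (2) to the real score $v^\top\ell$, where $|v|=1$. Up to an error $C\tau(M)$, the form $v^\top Iv/p$ is a supremum over real functions bounded by $M$. This supremum changes by at most $CM^2\omega(|t-t'|)$ when $t$ moves to $t'$. At $G=\hat G_n$ it changes by at most $CM^2/n$ when one observation is replaced. So $I$ is equicontinuous in $t$, uniformly in $G$ and $n$. Also, by the Efron–Stein inequality, $I(t,\hat G_n)-\mathbb EI(t,\hat G_n)\to0$ in probability, uniformly.

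We next relate (L) to the information. For $H\in\mathcal G$ with $\|\psi_G\|_H<\infty$, let
$$r_{G,H}(x)=\int R_G(x,y)f_{t,y}(x)\,dH(y).$$
Then $r_{G,G}=0$, and expanding $R_G$ gives
$$\int u^\top r_{G,H}\,d\mu=\langle\psi_H-\psi_G,u\rangle_H\qquad\text{whenever }\|u\|_H<\infty.\tag{1.5}$$
The random measures used below are empirical laws or random mixtures of finitely many fixed laws. For these, (1.2) provides jointly measurable versions of $\psi_H(x)$.

**Lemma 1.2.** *Let $H$ be a random probability measure with mean $G$, and let $g=\mathbb EJ(H)-J(G)$. Then $g=\mathbb E\|\psi_H-\psi_G\|_H^2$, and for every $M\geq 1$,*
$$(1+c)^{-1}\big(\mathbb E\|r_{G,H}\|_1\big)^2\le g\le4M\,\mathbb E\|r_{G,H}\|_1+4(1+c)\tau(M).$$

*Proof.* Since $\mathbb E\Phi_H(\psi_G)=J(G)$, the identity follows from (1.3). The lower bound follows from (1.5) on taking the supremum over $|u|\le1$.

For the upper bound write $u=\psi_H-\psi_G=u_1+u_2$, where $u_1$ is the difference of the two functions truncated at $M$. By (1.5),
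$$\|u\|_H^2\le2M\|r_{G,H}\|_1+\|u\|_H\|u_2\|_H ,$$
so $\|u\|_H^2\le4M\|r_{G,H}\|_1+\|u_2\|_H^2$. Lemma 1.1(a) and $\mathbb EH=G$ give $\mathbb E\|u_2\|_H^2\le4(1+c)\tau(M)$. ∎

Put $\lambda_G(a)=E_G[|R_G|;\Lambda_G>a]$. By Lemma 1.1(a), condition (L) holds if and only if $\lambda_G(\varepsilon n)\to0$ uniformly for every $\varepsilon>0$.

**Lemma 1.3.** *Let $Y_1,\dots,Y_N$ each have law $G$, and let $\hat H$ be their empirical law.*

(a) *If $H_j$ is a conditional law of $Y_j$ given its predecessors, then for $a>0$,*
$$\mathbb E\|r_{G,\hat H}\|_1\le\frac1N\sum_j\mathbb E\|r_{G,H_j}\|_1+2\lambda_G(a)+C(a/N)^{1/2}.$$

(b) *If the $Y_j$ are independent, then for $\varepsilon>0$,*
$$\mathbb E\|r_{G,\hat H}\|_1\ge\frac{\varepsilon}{2(1+\varepsilon)}\lambda_G(\varepsilon N).$$

*Proof.* Let $V_j(x)=R_G(x,Y_j)f_{t,Y_j}(x)$, so that $r_{G,\hat H}=N^{-1}\sum V_j$.

(a) The conditional mean of $V_j$ is $r_{G,H_j}$. Split $V_j$ according to whether $\Lambda_G(x,Y_j)>a$, and centre each part conditionally. The parts with $\Lambda_G>a$ contribute at most $2\lambda_G(a)$. The others are martingale differences, so their average at $x$ has second moment at most
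$$\frac aN\,f_{t,G}(x)\int|R_G(x,y)|^2f_{t,y}(x)\,dG(y).$$
By the Cauchy–Schwarz inequality, the square root of this integrates to at most $(aE_G|R_G|^2/N)^{1/2}$.

(b) Fix $x$, and let $\chi_j$ indicate the event $\Lambda_G(x,Y_j)>\varepsilon N$. Markov's inequality gives $\mathbb E\chi_j\le1/(\varepsilon N)$. The $V_j$ are independent and centred, so with independent random signs $\sigma_j$,
$$2\,\mathbb E\Big|\sum V_j\Big|\ge\mathbb E\Big|\sum\sigma_jV_j\Big|\ge\mathbb E\max_j|V_j|\ge\sum_j\mathbb E\frac{|V_j|\chi_j}{1+\sum_{i\ne j}\chi_i}\ge\frac{N\,\mathbb E[|V_1|\chi_1]}{1+1/\varepsilon}.$$
The last step is Jensen's inequality. Now integrate over $x$. ∎

**Lemma 1.4.** *Let $\gamma_n(t,G)=\mathbb EJ(\hat G_n)-J(G)$. The following are equivalent:*

(i) *condition* (L) *holds;*

(ii) *$\gamma_n\to0$ uniformly;*

(iii) *$I(t,\hat G_n)-I(t,G)\to0$ in probability, uniformly.*

*Proof.* By Lemmas 1.2 and 1.3, both (i) and (ii) are equivalent to $\mathbb E\|r_{G,\hat G_n}\|_1\to0$ uniformly. As $I$ is bounded, (iii) implies (ii).

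The matrix $I(t,H)/p$ is the Gram matrix of the coordinates of $\psi_H$ for $\langle\cdot,\cdot\rangle_H$. Under (ii), at $H=\hat G_n$, replacing $\psi_H$ by $\psi_G$ changes it by $o_P(1)$. What remains is an average of i.i.d. uniformly integrable matrices with mean $I(t,G)/p$. This gives (iii). ∎

We turn to sufficiency. The substitute $\psi_{\hat G_n}$ need not estimate $\psi_G$ under (L). For instance, if the $f_{t,y}$ have disjoint supports, it is undetermined on all supports missed by the sample.

We use instead the minimax theorem of Fan (1953). If $\mathcal X$ is a compact convex set, $\mathcal Y$ is convex, and a real function $F(x,y)$ is convex and lower semicontinuous in $x$ and concave in $y$, then $\min_x\sup_yF=\sup_y\min_xF$. The pigeonhole step in the next proof is modelled on the conditioning arguments of Montanari (2008) and Raghavendra and Tan (2012).

**Lemma 1.5.** *Fix $n$, $t$, $M\ge1$ and positive integers $k,N$. There is an estimate $\hat\psi\in\mathcal U_M$, based on $kN$ observations from $G$, such that for every $a>0$,*
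$$\sup_G\mathbb E\|\hat\psi-\psi_G\|_G^2\le CM\Big\{\sup_G\lambda_G(a)+(a/N)^{1/2}+k^{-1/2}\Big\}+C\tau(M).\tag{1.6}$$

*Proof.* Let $\eta$ denote the expression in braces. We first bound Bayes risks.

Draw $G$ from a prior with finite support and, given $G$, draw $Y_1,Y_2,\dots$ independently from $G$. Let $G_i$ be the posterior mean of $G$ after $i$ observations. These measures form a martingale, so by Lemma 1.2 the numbers $J_i=\mathbb EJ(G_i)\in[0,C]$ are nondecreasing. Choose $i\in\{0,N,\dots,(k-1)N\}$ with $J_{i+N}-J_i\le C/k$, and put $F=G_i$. Lemma 1.2, applied conditionally on $Y_1,\dots,Y_i$, gives
$$\mathbb E\|r_{F,G_j}\|_1\le Ck^{-1/2}\qquad(i\le j\le i+N).$$

Let $\hat H$ be the empirical law of $Y_{i+1},\dots,Y_{i+N}$. Given $Y_1,\dots,Y_i$, each of these variables has law $F$, and the law of $Y_j$ given all its predecessors is $G_{j-1}$. Hence Lemma 1.3(a) gives $\mathbb E\|r_{F,\hat H}\|_1\le C\eta$. Since
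$$r_{F,G}=\mathbb E[r_{F,\hat H}\mid G,Y_1,\dots,Y_i],$$
we also have $\mathbb E\|r_{F,G}\|_1\le C\eta$.

Now apply Lemma 1.2 to the random measure $G$, whose conditional mean is $F$. It gives
$$\mathbb E\|\psi_F-\psi_G\|_G^2\le CM\eta+C\tau(M).$$
Truncating $\psi_F$ at $M$ preserves a bound of this form, again because $F$ is the conditional mean of $G$. Thus every such prior has Bayes risk at most the right side of (1.6).

To pass to the maximum risk, we discretize. As $L_1(\mu)$ is separable, there is a measurable map $\kappa$ from $S_2$ to a countable subset $S_2'$ with
$$\|f_{t,y}-f_{t,\kappa y}\|_1+\|\ell(\cdot,y)f_{t,y}-\ell(\cdot,\kappa y)f_{t,\kappa y}\|_1\le1/(Mk).$$
Restrict $G$ to laws on $S_2'$. The rules $(S_2')^{kN}\to\mathcal U_M$ form a convex set, compact in the product of the weak\* topologies of $L_\infty(\mu)$. The risk at each $G$ is convex and lower semicontinuous on this set. By Fan's theorem, a minimax rule satisfies (1.6) for these $G$.

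For general $G$, apply that rule to $\kappa Y_1,\dots,\kappa Y_{kN}$. The result is measurable, since it depends on a countably valued statistic. If $G'$ is the law of $\kappa Y_1$, then $|\Phi_G-\Phi_{G'}|\le CM/k$ on $\mathcal U_M$. So (1.4) completes the proof. ∎

Suppose (E1) and (L) hold. A diagonal argument gives $\varepsilon_n\to0$, with $\varepsilon_n\ge n^{-1/2}$, such that $\lambda_G(\varepsilon_nn)\to0$ uniformly. Take
$$a=\varepsilon_nn,\qquad N=\lceil\varepsilon_n^{1/2}n\rceil,\qquad k=\lceil\varepsilon_n^{-1/4}\rceil,\qquad m=kN=o(n).$$
Let $M=M_n\to\infty$ so slowly that, for each compact $\Theta_0$, both $M_n^2\omega(n^{-1/4})$ and the right side of (1.6) tend to zero. Let $\hat\psi_t$ be the estimate of Lemma 1.5 at $t$, computed from $Y_{11},\dots,Y_{m1}$. Put
$$\Psi_n(u,t)=\frac1{n-m}\sum_{i>m}\Big\{\sum_{j\le p}u(X_{ij})-c\sum_{j\le q}A_t^*u(Y_{ij})\Big\},$$
$$\hat I_t=\frac c{n-m}\sum_{i>m}\sum_{j\le q}\int\hat\psi_t\,\ell_t(\cdot,Y_{ij})^\top f_{t,Y_{ij}}\,d\mu .$$
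Round $U_n$ to the lattice $n^{-1/2}\mathbb Z^d$ and define
$$T_n=T_n(U_n),\qquad T_n(t)=t+\hat I_t^{-1}\Psi_n(\hat\psi_t,t),\tag{1.7}$$
with $T_n=U_n$ where this is undefined. This is the one-step construction used by Bickel (1982) and Schick (1986).

**Lemma 1.6.** *Under* (E1) *and* (L), *the estimate* (1.7) *is uniformly efficient.*

*Proof.* Let $(\theta,G)$ vary with $n$, with $\theta$ in a compact set, and let $t=\theta+O(n^{-1/2})$ be nonrandom. The law of $\hat\psi_t$ does not depend on $\theta$. So (1.6) and (1.4) give
$$\|\hat\psi_t-\psi_{\theta,G}\|_{\theta,G}\to0\quad\text{in probability}.\tag{1.8}$$

Condition on $\hat\psi_t$. By Lemma 1.1(b) and (1.8), the mean of $\hat I_t$ is $I(\theta,G)+o_P(1)$, and its entries have variance $O(M_n^2/n)$. Lemma 1.1(b) also gives
$$\Psi_n(\hat\psi_t,t)=\Psi_n(\hat\psi_t,\theta)-\hat I_t(t-\theta)+o(n^{-1/2}).$$
For every $u$ of finite norm, $\Psi_n(u,\theta)$ has mean exactly zero and second moment at most $p\|u\|_{\theta,G}^2/(n-m)$. Apply this to $u=\hat\psi_t-\psi_{\theta,G}$. Since $m=o(n)$, we obtain
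$$\sqrt n\,(T_n(t)-\theta)=I(\theta,G)^{-1}Z_n(\theta,G)+o_P(1).$$

Outside an event of arbitrarily small probability, $U_n$ is one of boundedly many such points $t$. So the expansion holds for $T_n$ too. Lemma 1.1(a), (F2) and Lindeberg's central limit theorem finish the proof. ∎

For necessity we need a uniform form of the equality case in the convolution theorem of Hájek (1970).

**Lemma 1.7.** *If $T_n$ is any uniformly efficient estimate, then $I(\theta,G)\sqrt n(T_n-\theta)-Z_n(\theta,G)\to0$ in probability, uniformly.*

The proof is in Appendix A. The next lemma is the main step of the converse.

**Lemma 1.8.** *If a uniformly efficient estimate $T_n$ exists, then $\gamma_n\to0$ uniformly.*

*Proof.* Let $(\theta,G)$ vary with $n$, with $\theta$ in a compact set. Draw $W_1,\dots,W_n$ independently from $G$, and let $H$ be their empirical law. Give each of the $n(p+q)$ observations an independent label, uniform on $\{1,\dots,n\}$. A direct observation with label $k$ equals $W_k$. An indirect one with label $k$ has latent value $W_k$ and is drawn from $f_{\theta,W_k}$. Given $W$, the data follow the model at $(\theta,H)$.

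Put $Z=Z_n(\theta,H)$. By Lemma 1.7 and observation (3), $Z-Z'\to0$ in probability, where
$$Z'=[\mathbb EI(\theta,H)]\sqrt n(T_n-\theta)$$
is a function of the data alone. The variables $|Z|^2$ are uniformly integrable. Indeed, truncate the summands at $M$ and recentre them given $W$. This changes $Z$ by at most $C\tau(M)$ in mean square and leaves a bounded fourth moment.

List the indirect observations, with their latent values, as $(X_i,\xi_i)$, $i\le np$. Let $\mathcal A$ be the set of $i$ whose label is shared with no other observation, direct or indirect. Put
$$D=n^{-1/2}\sum_{i\in\mathcal A}R_G(X_i,\xi_i).$$
Given the labels, the pairs with $i\in\mathcal A$ are independent copies of $(X,\xi)$ under $G$, independent of all other observations. Thus $\mathbb E[D\mid\text{data}]=0$ and $\mathbb E|D|^2\le C$.

If $\pi$ is the projection on a fixed ball centred at the origin, it follows that $\mathbb ED^\top\pi(Z)=\mathbb ED^\top\pi(Z')+o(1)=o(1)$. Letting the radius grow gives
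$$\mathbb ED^\top Z\to0.\tag{1.9}$$

We now compute this covariance. Condition on $W$, on $X_1$, and on the event that $X_1$ has label $1$ and $1\in\mathcal A$. The other observations then follow the model at $(\theta,H')$, where $H'$ is the empirical law of $W_2,\dots,W_n$. Their contribution to $\sqrt nZ$ has mean
$$(np-1)\int A^*\psi_H\,dH'+nq\int\phi_H\,dH'=-\int A^*\psi_H\,dH'=\frac{A^*\psi_H(W_1)}{n-1}.$$
Here we used $q\phi_H=-pA^*\psi_H$ and $\int A^*\psi_H\,dH=0$. By exchangeability, this mean has $L_2$ norm $O(1/n)$.

With $\alpha_n=P(1\in\mathcal A)=(1-1/n)^{n(p+q)-1}$, symmetry therefore gives
$$\mathbb ED^\top Z=p\,\alpha_n\,\mathbb E\int\psi_H^\top r_{G,H}\,d\mu+O(1/n).$$
Since $\mathbb Er_{G,H}=0$, we may replace $\psi_H$ by $\psi_H-\psi_G$ in the integral. By (1.5) and Lemma 1.2,
$$\mathbb ED^\top Z=p\,\alpha_n\gamma_n(\theta,G)+O(1/n).$$
As $\alpha_n\to e^{-(p+q)}>0$, the lemma follows from (1.9). ∎

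It remains to examine (E1). Let $\rho_n(t,t')=\inf_G\|f_{t,G}-f_{t',G}\|_1$, and consider the identifiability condition

(Id) $\liminf_n\rho_n(t,t')>0$ whenever $t\ne t'$.

**Lemma 1.9.** *Condition* (Id) *implies* (E1). *For a fixed channel, the existence of a uniformly consistent estimate of $\theta$ implies* (Id).

This too is proved in Appendix A. We can now state the main result.

**Theorem 1.10.** *Assume* (F1) *and* (F2). *The following are equivalent.*

(a) *A uniformly efficient estimate of $\theta$ exists.*

(b) *Conditions* (E1) *and* (L) *hold.*

(c) *Condition* (E1) *holds, and $I(\theta,\hat G_n)-I(\theta,G)\to0$ in probability, uniformly.*

*In that case* (1.7) *is uniformly efficient. If the channel is fixed, each of the following is also equivalent to* (a).

(d) *Condition* (Id) *holds, and $E_G[|R_G|^2;\Lambda_G>a]\to0$ uniformly as $a\to\infty$.*

(e) *Both $\theta$ and $I(\theta,G)$ have uniformly consistent estimates.*

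*Proof.* Lemmas 1.4, 1.6 and 1.8 show that (a), (b) and (c) are equivalent. Let the channel be fixed. Then (b) and (d) are equivalent by Lemma 1.9. Under (c), observation (3) shows that $I(U_n,\hat G_n)$ is uniformly consistent, so (e) holds.

Assume (e). Lemma 1.9 gives (E1). To obtain (L) we use a subsampling argument like that of Shalev-Shwartz, Shamir, Srebro and Sridharan (2010). Fix $\Theta_0$ and $\varepsilon>0$. For some sample size $k$, there is an estimate $\hat J_k\in[0,C]$ of $J$ whose mean absolute error is at most $\varepsilon$ on $\Theta_0\times\mathcal G$.

Apply $\hat J_k$ to data generated from $H$ as in Lemma 1.8, now with only $k(p+q)$ observations. With probability at least $1-Ck^2/n$ the labels are distinct, and then the data follow the model at $(\theta,G)$. Hence
$$\gamma_n(\theta,G)=\mathbb EJ(H)-J(G)\le2\varepsilon+Ck^2/n .$$
So $\gamma_n\to0$ uniformly, and Lemma 1.4 gives (b). ∎

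Often (L) can be checked without solving (1.1).

**Corollary 1.11.** *Assume* (F1), (F2), *and either* (E1) *or* (Id). *A uniformly efficient estimate exists in each of the following cases.*

(i) *The channel is fixed and, for each compact $\Theta_0$, the laws $f_{t,y}\,d\mu$ ($t\in\Theta_0$, $y\in S_2$) have uniformly integrable densities with respect to some probability measure.*

(ii) *$E_G\log\Lambda_G=o(\log n)$ uniformly. This holds if the Shannon capacity of the channel is bounded.*

(iii) *$E_G\Lambda_G=o(n)$ uniformly. This holds if $S_1$ or $S_2$ has $o(n)$ points.*

*Proof.* By Lemma 1.1(a), it suffices that $P(\Lambda_G>\varepsilon n)\to0$ uniformly. In case (i), let $g_y$ be the stated densities and $g_G=\int g_y\,dG$. Then
$$P(\Lambda_G>a)\le P\big(g_\xi(X)>a^{1/2}\big)+P\big(g_G(X)<a^{-1/2}\big).$$
The first term tends to zero uniformly, and the second is at most $a^{-1/2}$.

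Cases (ii) and (iii) follow from Markov's inequality, using $E_G(\log\Lambda_G)^-\le E_G\Lambda_G^{-1}\le1$ in (ii). For finite spaces, note that $\Lambda_G(x,y)\le1/G\{y\}$ and $\Lambda_G(x,y)\le1/P(X=x)$. ∎

The factor $R_G$ in (L) cannot be omitted, as the set of squares in Example 1.1 shows.

**Corollary 1.12.** *In Example* 1.1 *let $S_2\subset\mathbb Z$ depend on $n$. Let $\nu_n(b)$ be the number of points of $S_2$ having another point of $S_2$ within distance $b$. A uniformly efficient estimate exists if and only if $\nu_n(b)=o(n)$ for every $b$. For a fixed $S_2$, this means that each of these numbers is finite.*

The proof is in Appendix A. In particular, no uniformly efficient estimate exists when $G$ ranges over all laws on the real line.

*Remark* 1.1. In the setting of BG, $E_G\Lambda_G=\int K(y,y,\theta,G)\,dG(y)$, where $K$ is their kernel. Their assumption (E2) makes this bounded, whereas Corollary 1.11(iii) needs only $o(n)$. In fact, compactness of $S_2$ and continuity of $f$ already give case (i), by Scheffé's lemma. So, given (F1), all three uniform integrability conditions in (E2)(b) can be dropped. Compactness of $\mathcal G$ also reduces (F2) to their (E0), and (E1) to the requirement that $f_{t,G}\ne f_{t',G}$ for $t\neq t'$. Continuity of $f$ lets one take $\mathcal S_1$ countably generated.

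Our (F1) takes the place of their assumption (D1), and we make no formal comparison between the two. It holds for the two kinds of example in their Remark 6.4. These are smooth positive densities on compact spaces, and exponential families whose natural parameter is smooth and stays in a compact part of the interior of its domain.

*Remark* 1.2. For a fixed channel satisfying (F1), (F2) and (E1), efficiency at each fixed $(\theta,G)$ is attainable even when (L) fails. Let $u_1,u_2,\dots$ list the rational simple functions on a countable algebra generating $\mathcal S_1$. Take $m=\lceil\sqrt n\rceil$, and let $\hat\psi_t$ maximize $\Phi_{t,\hat G_m}$ over $u_1,\dots,u_{k_n}$.

Let $k_n$ and $M_n$ tend to infinity so slowly that these functions lie in $\mathcal U_{M_n}$, $M_n^2\omega(n^{-1/4})\to0$ and $k_nM_n^4/m\to0$. For $t=\theta+O(n^{-1/2})$, Chebyshev's inequality and observation (2) give
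$$\max_{j\le k_n}|\Phi_{t,\hat G_m}(u_j)-\Phi_{\theta,G}(u_j)|\to0\quad\text{in probability}.$$
By (1.3) and density of the $u_j$, this yields (1.8). The rest of the proof of Lemma 1.6 is unchanged.

*Remark* 1.3. The estimate $\hat\psi_t$ of Lemma 1.5 is defined through a minimax problem. We make no claim about the cost of computing it.

## Appendix A

*Proof of Lemma* 1.7. Let $(\theta,G)$ vary with $n$, with $\theta$ in a compact set. Let $\tilde\phi$ be $\phi_G$ truncated at $n^{1/4}$ and centred. For $u\in\mathbb R^d$ consider the parameter
$$\big(\theta+n^{-1/2}u,\ (1+n^{-1/2}u^\top\tilde\phi)\,G\big).$$
Adjoin the latent values $\xi_{ij}$ to the data, and put $D_n=n^{-1/2}\sum R_G(X_{ij},\xi_{ij})$.

We use Le Cam's expansion for triangular arrays. Suppose densities $h_n,h_n'$ satisfy $\sqrt n(\sqrt{h_n'}-\sqrt{h_n})-\frac12g_n\sqrt{h_n}\to0$ in $L_2$, where $g_n$ is centred and uniformly square integrable under $h_n$. Then the log likelihood ratio of $n$ observations is $n^{-1/2}\sum g_n-\frac12\mathbb Eg_n^2+o_P(1)$. See the proof of Theorem 7.2 of van der Vaart (1998).

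By (F1) and Lemma 1.1(a), this applies separately to the change in $\theta$ and the change in $G$. As $\ell$ and $\phi_G$ are orthogonal, the full log likelihood ratio is
$$u^\top(Z_n+D_n)-\tfrac12u^\top\Sigma_nu+o_P(1),\qquad\Sigma_n=\operatorname{Var}(Z_n+D_n).$$

Every subsequence has a further one along which $I(\theta,G)\to I_0$, $\Sigma_n\to\Sigma$, and $(\sqrt n(T_n-\theta),Z_n,D_n)$ converges in law to some $(V,Z,D)$. Here $V\sim N(0,I_0^{-1})$, and $(Z,D)$ is centred Gaussian with $\operatorname{Var}Z=I_0$ and $\operatorname{Var}(Z+D)=\Sigma$.

Under the perturbed parameter, uniform efficiency makes every limit law of $\sqrt n(T_n-\theta)$ normal with mean $u$. Le Cam's third lemma therefore gives
$$\mathbb E\big[V\exp\{u^\top(Z+D)-\tfrac12u^\top\Sigma u\}\big]=u .$$
Differentiating at $u=0$ shows that $\mathbb EV(Z+D)^\top$ is the identity matrix.

Now $D_n$ is bounded in $L_2$ and has conditional mean zero given the observed data. So $D$ is orthogonal to every bounded continuous function of $V$, and hence to $V$. Thus $\mathbb EVZ^\top$ is the identity, and
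$$\mathbb E|I_0V-Z|^2=\operatorname{tr}I_0-2\operatorname{tr}I_0+\operatorname{tr}I_0=0.\qquad∎$$

*Proof of Lemma* 1.9. Suppose the channel is fixed and $\rho_n(t,t')=0$ for some $t\ne t'$. For each $n$, a suitable $G$ makes the laws of the data at $(t,G)$ and $(t',G)$ arbitrarily close. This rules out uniform consistency.

Now assume (Id). We build an estimate from pairwise tests, following Le Cam (1973) and Birgé (2006). On each compact set there is $\beta>0$ such that, for large $n$,
$$\rho_n(t,t')\ge\beta|t-t'| .\tag{A.1}$$
Near the diagonal this follows from Lemma 1.1(b), (F2) and the bound
$$E_G|v^\top s|\ge\{E_G(v^\top s)^2-\tau(M)\}/M\qquad(|v|=1).$$
Away from the diagonal it follows from (Id), equicontinuity of $\rho_n$, and compactness.

Choose compact sets $\Theta_n$, whose interiors increase to $\Theta$, so slowly that $\rho_n(t,t')\ge n^{-1/4}|t-t'|$ on $\Theta_n$ for large $n$. Let $\Gamma_n=\Theta_n\cap n^{-1/2}\mathbb Z^d$. Fan's theorem gives real functions $u_{tt'}=-u_{t't}$, bounded by $1$, with
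$$\int u_{tt'}(f_{t,G}-f_{t',G})\,d\mu\ge\rho_n(t,t')\qquad\text{for all }G.$$
Say that $t$ *beats* $t'$ if
$$\sum_i\Big\{u_{tt'}(X_{i1})-\tfrac12(A_t^*+A_{t'}^*)u_{tt'}(Y_{i1})\Big\}\ge0 .$$
Let $\Delta(t)$ be the largest distance from $t$ to a point of $\Gamma_n$ that beats it, and let $U_n$ minimize $\Delta$ on $\Gamma_n$.

Let $\theta\in\Theta_0$, and let $t_0$ be a nearest lattice point. One of $U_n,t_0$ beats the other, so $|U_n-t_0|\le\Delta(t_0)$. In the comparison of $t_0$ with $t'$, each summand has mean at least $\rho_n(t_0,t')/2-Cn^{-1/2}$. Once $\sqrt n\rho_n(t_0,t')\ge4C$, Hoeffding's inequality shows that $t'$ beats $t_0$ with probability at most $\exp\{-n\rho_n(t_0,t')^2/128\}$.

Sum separately over $t'$ inside and outside a compact neighbourhood of $\Theta_0$. For some $\delta>0$ and all large $z$ and $n$,
$$P\big(\sqrt n\,\Delta(t_0)>z\big)\le\sum_{j\in\mathbb Z^d,\ |j|>z}e^{-\beta^2|j|^2/128}+\sum_{j\in\mathbb Z^d,\ |j|>\delta\sqrt n}e^{-|j|^2/(128\sqrt n)} .$$
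The second sum vanishes as $n\to\infty$, and the first as $z\to\infty$. This proves (E1). ∎

*Proof of Corollary* 1.12. Here $\ell=x-t-y$, and (F1) is clear. For every $G$,
$$E_G[s\sin2\pi(X-t)]=2\pi\exp(-2\pi^2),\qquad E_G\exp(2\pi\mathrm iX)=\exp(2\pi\mathrm it-2\pi^2).$$
These give (F2) and (Id). It remains to decide when (L) holds.

Suppose $\nu_n(b)=o(n)$ for all $b$, and let $B$ be the set counted by $\nu_n(b)$. Since $\Lambda_G\le1/G\{\xi\}$,
$$P(\xi\in B,\ \Lambda_G>\varepsilon n)\le\nu_n(b)/(\varepsilon n)\to0 .$$
Let $\hat\xi$ be a point of $S_2$ nearest to $X-t$, so that $|\hat\xi-\xi|\le2|e|$. The event that $\hat\xi\ne\xi$ and at least one of them lies outside $B$ has probability at most $\delta_b=P(|e|\ge b/2)$.

Write $R_G=V-E_G[V\mid X]$ with $V=\ell+\phi_G$, and let $V_M$ be $V$ truncated at $M$. As $\hat\xi$ is a function of $X$,
$$E_G[|R_G|;\hat\xi\notin B]\le2E_G\big[|V_M(X,\xi)-V_M(X,\hat\xi)|;\hat\xi\notin B\big]+C/M\le4M\delta_b+C/M .$$
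Hence $\lambda_G(\varepsilon n)\le o(1)+C\delta_b^{1/2}+4M\delta_b+C/M$ uniformly. Letting $n$, $b$ and $M$ tend to infinity in that order proves (L).

Conversely, suppose $\nu_n(b)\ge\delta n$ along a subsequence, for some $b$ and $\delta>0$. Choose finitely many disjoint pairs in $S_2$, at least $\delta n/3$ in number, whose two members are within distance $b$. Let $G$ be uniform on these points. Then $f_{t,G}\le C/n$, so $\Lambda_G\ge n\varphi(e)/C$, where $\varphi$ is the standard normal density. Thus (L) would imply $E_G|R_G|\to0$.

Since $E_G[R_G\mid\xi]=(1+1/c)\phi_G$, it would follow that $E_G|\ell-\psi_G(X)|\to0$. But $|\ell(x,y)-\ell(x,y')|\ge1$ for each chosen pair $\{y,y'\}$. Therefore
$$E_G|\ell-\psi_G(X)|\ge\tfrac12\int\min\{\varphi(x),\varphi(x-b)\}\,dx>0,$$
a contradiction. ∎
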